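# Ball Convergence of a Parametric Newton–Traub-like Family for Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A known sixth-order family takes a divided difference at the node $w=y+\alpha F(y)+\beta F(y)^2$. If $F$ is a differential operator, this node is rougher than the iterate. We ask when a ball of convergence survives. The setting is a scalar, real analytic, second-order elliptic equation on a torus, with a nondegenerate solution, the integral divided difference and $(\alpha,\beta)\ne(0,0)$.

In Wiener norms counting four or more derivatives, the usual ball estimates for the three substeps hold if and only if the equation is semilinear. For every equation, order six is recovered on a ball of sufficiently smooth starting points. Let a log-convex sequence $M_n$, with $M_{n+1}/M_n\ge(n+1)^2$, bound the derivatives of order $2n+2$ of the initial error. Then a ball exists for all equations exactly when $\sum 6^{-n}\ln M_n<\infty$ if $\alpha\neq0$, and exactly when $\sup 6^{-n}\ln M_n<\infty$ if $\alpha=0$. For $\alpha\ne0$ the radius is sharp up to a factor independent of $M$. In two examples, a generic $C^\infty$ starting point near the solution leads to breakdown, or to order two.

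**Keywords:** parametric family of methods; ball convergence; elliptic equation; loss of derivatives

## 1. Introduction

Let $F:T\subseteq\mathscr B_1\to\mathscr B_2$ be a differentiable map between Banach spaces, and let $\xi$ solve
$$F(x)=0.\tag{1}$$
For finite systems, Chicharro, Cordero, Garrido and Torregrosa [1] introduced the sixth-order family
$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),& w_n&=y_n+\alpha F(y_n)+\beta F(y_n)^2,\\
z_n&=y_n-[w_n,y_n;F]^{-1}F(y_n),\quad& x_{n+1}&=z_n-[w_n,y_n;F]^{-1}F(z_n),
\end{aligned}\tag{2}$$
where the square is componentwise. Regmi, Argyros, Argyros and George [2] carried the analysis to Banach spaces. They obtained a ball about $\xi$ on which
$$\max\{\|y_n-\xi\|,\|z_n-\xi\|,\|x_{n+1}-\xi\|\}\le\|x_n-\xi\|.\tag{3}$$

Their theorem assumes that the node is given by a map $T\to T$. But the node in (2) adds an element of $\mathscr B_2$ to an element of $\mathscr B_1$, and for a differential operator these spaces differ.

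For example, let $\Lambda=1-\Delta$, and consider on the circle
$$F(u)=f(\Lambda u),\qquad f(v)=\frac v{1+v}.\tag{4}$$
Write $v,Y,W,Z,v_+$ for $\Lambda$ applied to $x_n,y_n,w_n,z_n,x_{n+1}$. With $g(v)=\alpha f(Y)+\beta f(Y)^2$, we find
$$Y=-v^2,\quad W=Y+\Lambda g(v),\quad Z=-WY,\quad v_+=H(v,W):=\frac{WY(W+Y+2WY)}{1-WY}.\tag{5}$$
Newton's method converges whenever $\sup|v|<1$, whereas each step of (2) uses up two derivatives. So we ask: *for which elliptic equations does (2) have a ball of convergence, and how smooth must the starting point be for the others?*

Theorem 1 answers the first part, and Theorems 2 and 3 answer the second.

The dependence of Steffensen's node on the scaling of $F$ is discussed in [3], and a Steffensen-type method is applied to boundary value problems in [4]. The idea that fast convergence can outweigh a loss of derivatives comes from Nash–Moser theory, as do the tame estimates used below [5]. That theory either smooths the iterates or works in analytic classes [6]. Bounemoura and Féjoz [7] use majorant series to avoid smoothing in ultradifferentiable classes, under hypotheses that force $\ln M_n=o(n^2)$. Our summability condition is of Bruno's type, and our two-sided bound on the radius is modelled on Yoccoz's theorem on Siegel discs [8]. In those works the loss belongs to the equation. Here it is created by the method. We know of no earlier classification of the equations for which this happens.

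Section 2 contains the convergence analysis, Section 3 the examples, and Section 4 the conclusions.

## 2. Convergence Analysis of Method (2)

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. For $j\ge0$, let $\mathcal A_j$ be the Wiener space with norm
$$\|g\|_j=\sum_{k\in\mathbb Z^d}(1+|k|^2)^j|\hat g(k)|.$$
This norm counts $2j$ derivatives, and $\|\Lambda g\|_j=\|g\|_{j+1}$. The norm $\|\cdot\|_0$ is submultiplicative. The triangle and Hölder inequalities give
$$\|g_1\cdots g_n\|_j\le n^{2j}\sum_i\|g_i\|_j\prod_{l\ne i}\|g_l\|_0,\qquad \|g\|_1\|g\|_j\le\|g\|_0\|g\|_{j+1}.\tag{6}$$

A *weight* is a sequence $M$ with $M_0=1$ whose quotients $\mu_j=M_{j+1}/M_j\ge1$ are nondecreasing. Set $\|e\|_M=\sup_{j=0,1,\dots}\|\Lambda e\|_j/M_j$ and $d_n=\frac25(6^n-1)$. Define
$$B(M)=\begin{cases}\displaystyle\sup_{n\ge0}B_n,\quad B_n=\frac13\sum_{i<n}\frac{\ln\mu_i}{6^i}+\frac{\ln\mu_n}{2\cdot6^n},&\alpha\ne0,\\[3mm]
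\displaystyle\sup_{n\ge1}\frac{\ln M_n}{d_n},&\alpha=0.\end{cases}\tag{7}$$
For $\alpha\ne0$, $B(M)$ is finite exactly when $\sum6^{-n}\ln M_n<\infty$. For $\alpha=0$, it is finite exactly when $\sup6^{-n}\ln M_n<\infty$.

Let $Ju=(u,\partial_iu,\partial_i\partial_lu)_{i\le l}$. The conditions (A) are as follows.

**(a₁)** $F(u)(t)=\Phi(t,Ju(t))$, where $\Phi(t,P)$ is real analytic on an open set $U$. The domain $T$ consists of the $u\in C^2(\mathbb T^d)$ for which the graph of $Ju$ lies in $U$.

**(a₂)** $\xi\in T$ is a real analytic solution of (1), and $L=F'(\xi)$ is an elliptic isomorphism $H^2\to L^2$.

**(a₃)** $[w,y;F]=\int_0^1F'(y+\tau(w-y))\,d\tau$, the square in (2) is pointwise, and $(\alpha,\beta)\in\mathbb R^2\setminus\{(0,0)\}$.

A step from a smooth $x$ is *defined* if $x$, $z$ and the segment from $y$ to $w$ lie in $T$, and both inverted operators are elliptic isomorphisms $H^2\to L^2$. Its output $x_+$ is then smooth. We call $F$ *semilinear* if the coefficients $\partial\Phi/\partial u_{il}$ depend only on $t$ near the graph of $J\xi$.

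With $A=[w,y;F]$, the errors satisfy
$$\begin{aligned}
y-\xi&=F'(x)^{-1}(F'(x)-[x,\xi;F])(x-\xi),\\
z-\xi&=A^{-1}(A-[\xi,y;F])(y-\xi),\\
x_+-\xi&=A^{-1}(A-[z,\xi;F])(z-\xi).
\end{aligned}\tag{8}$$

Constants may depend on $\Phi,\xi,\alpha,\beta$, but never on $M$. The symbol $K_j$ denotes constants with $\ln K_j=O((j+1)^2)$, which may change from line to line.

Write $g\ll h$ if $|\hat g|\le\hat h$, and let $g^*$ have Fourier coefficients $|\hat g(k)|$. The relation $\ll$ is preserved by sums and products. Put $S=\Lambda L^{-1}$ and $G(V)=SF(\xi+\Lambda^{-1}V)$, so that $G'(0)=I$.

**Lemma 1.** *Assume (A). Then $L:\mathcal A_{j+1}\to\mathcal A_j$ is an isomorphism for every $j\ge0$. Moreover, there is $\delta>0$ with the following property. For each smooth $\varphi\gg0$ with $\|\varphi\|_0\le\delta$, there is a function $\kappa=\kappa(\varphi)$ with $\|\kappa\|_j\le K_j(1+\|\varphi\|_j)$ such that, for $V,V_1\ll\varphi$,*
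$$G''(V)(h_1,h_2)\ll\kappa h_1^*h_2^*,\qquad [V,V_1;G]^{-1}h\ll\kappa h^*,\qquad F(\xi+\Lambda^{-1}V)\ll\kappa V^*.$$

**Proof.** Translate the coefficients of $L$ by $\zeta\in\mathbb C^d$ to obtain $L_\zeta$. For $|\zeta|\le\eta$ with $\eta$ small, $\Lambda L_\zeta^{-1}$ is holomorphic in $\zeta$ and uniformly bounded on $L^2$. Its Fourier matrix is $e^{i(l-k)\cdot\zeta}S_{lk}$ for real $\zeta$, hence for complex $\zeta$. Therefore $|S_{lk}|\le Ce^{-\eta|l-k|}$. Equivalently, $Sh\ll C\sigma_0h^*$, where $\hat\sigma_0(k)=e^{-\eta|k|}$. This proves the first claim.

Expand $\Phi(t,J\xi+P)=\sum_{|\gamma|\ge1}c_\gamma(t)P^\gamma$. After decreasing $\eta$, Cauchy's estimates give $c_\gamma\ll C^{|\gamma|}\sigma_0$. Each component of $J\Lambda^{-1}V$ is $\ll V^*$. So the $n$-linear Taylor terms of $G$ and of $F(\xi+\Lambda^{-1}\cdot)$ are $\ll C^n\sigma_0^2V_1^*\cdots V_n^*$.

Let $\sigma\gg1$ be a large multiple of $\sigma_0^2$, so that $C\sigma_0^2\ll\sigma$ and $C^n\sigma_0^2\ll n^{-2}\sigma^{n-1}$ for $n\ge2$. Put $\psi=\sigma\varphi$, and take $\delta\le1/(4\|\sigma\|_0)$. Summation gives
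$$G''(V)(h_1,h_2)\ll\frac{\sigma h_1^*h_2^*}{1-\psi},\qquad([V,V_1;G]-I)h\ll\frac{\psi h^*}{1-\psi},\qquad F(\xi+\Lambda^{-1}V)\ll\frac{\sigma V^*}{1-\psi}.$$
The Neumann series then gives $[V,V_1;G]^{-1}h\ll h^*/(1-2\psi)$. Take $\kappa=\sigma\sum_{n\ge0}(2\psi)^n$. Its bound follows from (6), since $\|2\psi\|_0\le\frac12$ and $\sum_n n^{2j+1}2^{-n}\le K_j$. □

We also take $\delta$ so small that the ball $\|u-\xi\|_1\le\delta$ lies in $T$, and all divided differences on it are elliptic isomorphisms $H^2\to L^2$.

**Theorem 1.** *Assume (A). The following are equivalent.*

*(i) $F$ is semilinear.*

*(ii) For every integer $j\ge2$ there are $\rho,C>0$ such that, from every smooth $x_0$ with $\|x_0-\xi\|_j<\rho$, method (2) is defined, satisfies (3) in $\mathcal A_j$, and converges to $\xi$ with $\|x_{n+1}-\xi\|_j\le C\|x_n-\xi\|_j^6$.*

*(iii) For some integer $j\ge2$ and some $\rho>0$, the first step is defined and $\|z_0-\xi\|_j$ is bounded over all smooth $x_0$ with $\|x_0-\xi\|_j<\rho$.*

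**Proof.** Clearly (ii) implies (iii).

*(i) implies (ii).* Write $F(\xi+e)=Le+N(e)$, where $N$ involves only $e$ and $\nabla e$. For $i=j-\frac12$ and $i=j$, the map $N:\mathcal A_i\to\mathcal A_{i-1/2}$ is analytic near $0$. Hence divided differences, as operators $\mathcal A_j\to\mathcal A_{j-1}$, are Lipschitz in their nodes with respect to the weaker norm $\|\cdot\|_{j-1/2}$.

Let $b=\|x-\xi\|_j$ be small. By (8), $\|y-\xi\|_j\le Cb^2$. The Newton substep cancels $L$ from the residual:
$$F(y)=N(y-\xi)-N(x-\xi)-N'(x-\xi)(y-x).$$
So $\|F(y)\|_{j-1/2}\le Cb^2$, and hence $\|w-\xi\|_{j-1/2}\le Cb^2$. Now (8) gives $\|z-\xi\|_j\le Cb^4$ and $\|x_+-\xi\|_j\le Cb^6$. Induction proves (ii).

*(iii) implies (i).* Suppose that $F$ is not semilinear. We use the following standard facts [9]. On a closed manifold, the inverse of an invertible elliptic differential operator is a classical pseudodifferential operator. Under composition, orders add and principal symbols multiply. If $Q$ has order $\nu$ and principal symbol $q$, then for $\theta\in\mathbb Z^d\setminus\{0\}$ and integers $\lambda\to\infty$,
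$$Qe^{i\lambda\theta\cdot t}=\lambda^\nu\big(q(t,\theta)+O(\lambda^{-1})\big)e^{i\lambda\theta\cdot t}\quad\text{uniformly in }t.\tag{9}$$

*Step 1: the symbol of $z'(x)$.* Near $\xi$ in $\mathcal A_2$, the map $x\mapsto y$ is analytic into $\mathcal A_2$, and $x\mapsto w$, $x\mapsto z$ are analytic into $\mathcal A_1$. Put $u_\tau=y+\tau(w-y)$. Differentiating (2) at a smooth $x$ gives
$$\begin{aligned}
F'(x)\,y'h&=-F''(x)(h,y-x),\\
w'h&=y'h+(\alpha+2\beta F(y))F'(y)\,y'h,\\
A\,z'h&=(A-F'(y))\,y'h-\int_0^1F''(u_\tau)\big((1-\tau)y'h+\tau w'h,\;z-y\big)\,d\tau.
\end{aligned}$$
Let $a(t,P,\theta)=\sum_{i\le l}(\partial\Phi/\partial u_{il})\theta_i\theta_l$. Then $F'(u)$ has principal symbol $-a(Ju)$, and $h\mapsto F''(u)(h,\tilde u)$ has second-order symbol $-\partial_Pa(Ju)\cdot J\tilde u$.

Thus $y'$ has order $0$, while $w'$ and $z'$ have order $2$. By ellipticity, the principal symbol $q$ of $z'$ is a nowhere vanishing factor times $I_1I_2I_3$, where
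$$I_1=\partial_Pa(Jx)\cdot J(y-x),\quad I_2=\alpha+2\beta F(y),\quad I_3=\int_0^1\tau\,\partial_Pa(Ju_\tau)\cdot J(z-y)\,d\tau.$$

*Step 2: leading terms.* Let $N_r(t,P)$ be the lowest nonzero homogeneous term of degree $r\ge2$ in $\Phi(t,J\xi+P)$. Let $a_s(t,P,\theta)$ be the lowest nonzero term of degree $s\ge1$ in $a(t,J\xi+P,\theta)$. Both exist because $F$ is not semilinear.

Take $x=\xi+\varepsilon e$, with $e$ a real trigonometric polynomial. The function $Y=(r-1)L^{-1}N_r(\cdot,Je)$ is real analytic. In $\mathcal A_1$,
$$y-\xi=\varepsilon^rY+O(\varepsilon^{r+1}),\qquad F(y)=\varepsilon^rLY+O(\varepsilon^{r+1}),\qquad z-\xi=O(\varepsilon^{2r}).$$
The leading term of $I_1$ is $-s\varepsilon^sa_s(t,Je,\theta)$. That of $I_2$ is $\alpha$, or $2\beta\varepsilon^rLY$ if $\alpha=0$. Neither vanishes identically in $(t,e,\theta)$. The leading term of $I_3$ is $-\varepsilon^{rs}\Pi$, where
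$$\Pi=\int_0^1\tau\,\partial_Pa_s(t,JY+\tau\alpha JLY,\theta)\cdot JY\,d\tau .$$

*Step 3: $\Pi$ does not vanish identically.* Choose $e_0$ so that the differential operator $D=\partial_PN_r(\cdot,Je_0)\cdot J$ is nonzero. By analyticity, there are $t_0,\theta_0$ such that the principal symbol of $D$ is nonzero at $t_0$ and $a_s(t_0,\cdot,\theta_0)\not\equiv0$.

The map from $e$ to the 4-jet of $Y$ at $t_0$ has surjective differential at $e_0$. Otherwise some nonzero differential operator $R$ with constant coefficients would satisfy $(RL^{-1}Dh)(t_0)=0$ for all trigonometric polynomials $h$. This contradicts (9), since the principal symbol of $RL^{-1}D$ at $t_0$ is nonzero for some integer $\theta$.

So the attainable 4-jets contain an open set. It remains to show that $\Pi$, at $(t_0,\theta_0)$, is a nonzero polynomial in the 4-jet of $Y$.

Put $P=JY(t_0)$, and write $LY(t_0)=\ell(P)$. The linear form $\ell$ involves second derivatives, so there is a 2-jet $E$ with value component $1$ and $\ell(E)=0$. For any $P$, the third and fourth derivatives of $Y$ can be chosen so that $JLY(t_0)=\ell(P)E$. Write $a_s(t_0,\cdot,\theta_0)=\ell^m\tilde a$ with $\ell\nmid\tilde a$. Since $\ell(P+\tau\alpha\ell(P)E)=\ell(P)$, Euler's identity gives
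$$\Pi\equiv\tfrac s2\,\ell^m\tilde a\pmod{\ell^{m+1}}.$$
Hence $\Pi\not\equiv0$.

*Step 4: unboundedness.* The three leading coefficients are analytic in $t$ and polynomial in $(e,\theta)$. So their product is nonzero for some $t$, $e$ and integer $\theta\neq0$. Fix $\varepsilon\ne0$ so small that $\|x-\xi\|_j<\rho$ and $q(\cdot,\theta)\not\equiv0$. Let $\hat q(l)$ be a nonzero Fourier coefficient of $q(\cdot,\theta)$.

Put $h_\lambda=\lambda^{-2j-1}\cos(\lambda\theta\cdot t)$, so that $\|h_\lambda\|_j\to0$. The Fourier coefficient of $z(x+h_\lambda)-\xi$ at $\lambda\theta+l$ has three parts:

- The smooth function $z(x)-\xi$ contributes less than any power of $\lambda$.
- By (9), $z'(x)h_\lambda$ contributes $\frac12\lambda^{1-2j}(\hat q(l)+o(1))$.
- The Taylor remainder is $O(\|h_\lambda\|_2^2)$ in $\mathcal A_1$, so it contributes $O(\lambda^{4-4j})=o(\lambda^{1-2j})$.

Thus $\|z(x+h_\lambda)-\xi\|_j\ge c\lambda$ for large $\lambda$, which contradicts (iii). □

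For general equations we measure the loss in one step.

**Lemma 2.** *Assume (A). For smooth $x$, put $v=\Lambda(x-\xi)$ and $b=\|v\|_0$. Let $\chi=1$ if $\alpha\ne0$, and $\chi=b^2$ if $\alpha=0$. Set $s_j=\max\{\|v\|_j,\chi\|v\|_{j+1}\}$. There is $\delta_1\in(0,1]$ such that, if $bs_0\le\delta_1$, the step is defined and*
$$\|\Lambda(x_+-\xi)\|_j\le K_j\,b^4s_0s_j,\qquad j=0,1,\dots\tag{10}$$

**Proof.** Assume $b>0$, and put $\omega=bs_0\ge b^2$. Let $Y,W,Z,v_+$ be $\Lambda$ applied to the errors of $y,w,z,x_+$. By (8) and Lemma 1,
$$\begin{aligned}
Y&\ll\kappa(v^*)^2(v^*)^2,&F(y)&\ll\kappa(Y^*)Y^*,\\
Z&\ll\kappa(W^*+Y^*)^2\,W^*Y^*,\quad&v_+&\ll\kappa(\varphi)^2\varphi Z^*,
\end{aligned}$$
where $\varphi=W^*+Y^*+Z^*$. Each bound requires the argument of $\kappa$ to have $\|\cdot\|_0\le\delta$. For small $\delta_1$, the estimates below with $j=0$ verify this in turn.

Given numbers $\tau_j\ge\tau_0=1$, write $h=\mathcal O(c)$ if $\|h\|_j\le K_jc\,\tau_j$ for all $j$. By (6), $\mathcal O(c)\mathcal O(c')=\mathcal O(cc')$. Also $\kappa=\mathcal O(1)$ when its argument is $\mathcal O(1)$.

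First take $\tau_j=\|v\|_j/b$. Then $Y$ and $F(y)$ are $\mathcal O(b^2)$, and $\alpha F(y)+\beta F(y)^2=\mathcal O(\chi b^2)$. Since $W=Y+\Lambda(\alpha F(y)+\beta F(y)^2)$, we get $\|W\|_j\le K_jbs_j$.

Next take $\tau_j=s_j/s_0$, which is at least $\|v\|_j/b$ by (6). Then $Y=\mathcal O(b^2)$ and $W=\mathcal O(\omega)$. Hence $Z=\mathcal O(\omega b^2)$ and $v_+=\mathcal O(\omega^2b^2)$, which is (10). □

**Theorem 2.** *Assume (A). There is $c_0>0$ such that the following holds for every weight with $B(M)<\infty$. Set $\rho=c_0e^{-B(M)}$. If $\varepsilon=\|x_0-\xi\|_M<\rho$, then all steps of (2) are defined and*
$$\|x_n-\xi\|_1\le(\varepsilon/\rho)^{6^n}.$$

**Proof.** Fix nondecreasing constants $K_j\ge1$ in (10). Put $Q_{n,j}=K_j\cdots K_{j+n-1}$ and $Q_n=K_0\cdots K_n$. Since $\ln Q_n=O((n+1)^3)$, the number $c_0=\delta_1\prod_{n\ge0}Q_n^{-1/6^n}$ is positive.

If $\alpha\ne0$, let $q=\varepsilon/\rho$ and $\chi_n=1$. If $\alpha=0$, let $q=\varepsilon/c_0<e^{-B(M)}$ and $\chi_n=q^{2\cdot6^n}$. In both cases $q\le\varepsilon/\rho$. Define
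$$m_n(j)=\max_{0\le k\le n}\chi_0\cdots\chi_{k-1}M_{j+k}.$$
Since $\chi_n$ is nonincreasing, $\max\{m_n(j),\chi_nm_n(j+1)\}\le m_{n+1}(j)$.

If $\alpha\ne0$, then $m_n(0)=M_n$. If $\alpha=0$, then $m_n(0)=1$, because $q^{d_k}M_k\le1$. So $\nu_n=m_{n+1}(0)/m_n(0)$ equals $\mu_n$ or $1$, respectively.

Let $b_0=\varepsilon$ and $b_{n+1}=Q_n^5\nu_n^2b_n^6$. Taking logarithms and using (7) gives
$$Q_n\nu_n^{1/2}b_n\le(\delta_1q)^{6^n}.\tag{11}$$

We show by induction that $v_n=\Lambda(x_n-\xi)$ exists and satisfies
$$\|v_n\|_j\le b_nQ_{n,j}\,m_n(j)/m_n(0)\quad\text{for all }j.\tag{12}$$
This is true for $n=0$. If it holds for $n$, then $\|v_n\|_0\le Q_nb_n\le q^{6^n}$, which is the asserted error bound. It also shows that $\chi\le\chi_n$ in Lemma 2. Therefore
$$s_j\le b_nQ_{n,j+1}\,\nu_n\,m_{n+1}(j)/m_{n+1}(0),\qquad s_0\le Q_n\nu_nb_n.$$
By (11), $\|v_n\|_0s_0\le\delta_1$, so the step is defined. Since $K_jQ_{n,j+1}=Q_{n+1,j}$, estimate (10) gives (12) for $n+1$. □

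**Theorem 3.** *Consider (4) on $T=\{u:\sup|\Lambda u|<\frac14\}$, with $\xi=0$ and (a₃). Let $M$ be a weight with $\mu_j\ge(j+1)^2$. Suppose that all steps of (2) are defined whenever $\|x_0\|_M<\rho$, where $\rho>0$. Then $B(M)<\infty$, and*
$$\rho\le Ce^{-B(M)}\quad(\alpha\ne0),\qquad\rho\le Ce^{-B(M)/2}\quad(\alpha=0).$$

**Proof.** By (5), $W_n(0)$ depends only on the derivatives of $v_0$ at $0$ of order at most $2n+2$. It is affine in the highest one, with coefficient $\Gamma_n$ given by
$$\Gamma_0=-g'(v_0(0)),\qquad\Gamma_{n+1}=-g'(v_{n+1}(0))\,H_W(v_n(0),W_n(0))\,\Gamma_n.\tag{13}$$
Both $v_n(0)$ and $\Gamma_n$ depend only on derivatives of order at most $2n$. With $p=v^2$,
$$H=-\frac{pW((1-2p)W-p)}{1+pW},\qquad H_W=-\frac{p\,((1-2p)(2W+pW^2)-p)}{(1+pW)^2}.\tag{14}$$
In particular, $|H|\le v^2$ when $|v|,|W|<\frac14$.

For $j\ge1$, let $\lambda_j=\lfloor\sqrt{\mu_j}/(j+1)\rfloor\ge1$ and
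$$\psi_j(t)=M_j\mu_j^{-j}\sin^{2j}(\lambda_jt/2).$$
This is a trigonometric polynomial of degree $j\lambda_j$, and $1+j^2\lambda_j^2\le\mu_j$. So $\|\psi_j\|_i\le M_j\mu_j^{i-j}\le M_i$ for all $i$. It vanishes to order $2j$ at $0$. From $\lambda_j\ge\sqrt{\mu_j}/(4j)$ and $(2j)!\ge(2j/e)^{2j}$, we get $\psi_j^{(2j)}(0)\ge128^{-j}M_j$.

Constant starting points show that $\rho\le1$. Let $\varepsilon=\varepsilon_0\rho$, where $\varepsilon_0<\frac14$ is small and depends only on $\alpha,\beta$. We use the starting points given by finite sums
$$v_0=\varepsilon+\sum_{j\ge1}c_j\psi_j,\qquad|c_j|\le2^{-j}\varepsilon.$$
They lie in the ball, so $|W_n(0)|<\frac14$ and $|v_n(0)|\le\varepsilon$ for all $n$.

With $c_1,\dots,c_n$ fixed, varying $c_{n+1}$ moves $W_n(0)$ over an interval of length at least
$$\ell_n=\varepsilon|\Gamma_n|M_{n+1}256^{-n-1}.$$
Later coefficients do not affect $W_n(0)$. Necessarily $\ell_n\le1$.

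*The case $\alpha\ne0$.* Here $|g'(v)|\ge|\alpha v|$ for $|v|\le\varepsilon_0$. The three factors
$$W,\qquad(1-2p)W-p,\qquad(1-2p)(2W+pW^2)-p$$
in (14) have $W$-derivative at least $\frac12$. So each has modulus below $\ell_n/16$ on a set of length at most $\ell_n/4$. Choose $c_{n+1}$ to avoid all three sets. Then
$$|v_{n+1}(0)|\ge v_n(0)^2\ell_n^2/512,\qquad|H_W|\ge v_n(0)^2\ell_n/32.$$
By (13), there is a constant $c\in(0,1)$ such that
$$\ell_0\ge c\mu_0\varepsilon^2,\qquad|v_{n+1}(0)|\ge c\,v_n(0)^2\ell_n^2,\qquad\ell_{n+1}\ge c\mu_{n+1}|v_{n+1}(0)|\,v_n(0)^2\ell_n^2.$$
Let $b_0=\varepsilon$ and $b_{n+1}=c^3\mu_n^2b_n^6$. Induction gives $|v_n(0)|\ge b_n$ and $\ell_n\ge c\mu_nb_n^2$. Hence
$$1\ge\ell_n\ge c\,(c\,\varepsilon e^{B_n})^{2\cdot6^n}.$$
So $\varepsilon\le c^{-3/2}e^{-B_n}$ for every $n$.

*The case $\alpha=0$.* Take $c_1=\dots=c_n=0$. Then $\Gamma_n$ is the same as for the constant starting point $\varepsilon$. Along that orbit,
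$$W=-p+O(p^2),\quad H=-2p^3+O(p^4),\quad H_W=3p^2+O(p^3),\quad g'(v)=4\beta v^3+O(v^5).$$
For small $\varepsilon_0$, this gives $|v_i|\ge\varepsilon^{6^i}$, $|H_W|\ge v_i^4$ and $|g'(v_i)|\ge|\beta v_i^3|$. By (13),
$$1\ge\ell_n\ge\Big(\frac{|\beta|}{256}\Big)^{n+1}M_{n+1}\,\varepsilon^{(22\cdot6^n-2)/5}\ge\Big(\frac{|\beta|}{256}\Big)^{n+1}M_{n+1}\,\varepsilon^{2d_{n+1}}.$$
Thus $\varepsilon\le CM_{n+1}^{-1/(2d_{n+1})}$ for every $n$. □

**Remark 1.**

(a) The two parameters require different amounts of smoothness. For $M_n=\exp(6^n-1)$, every equation satisfying (A) has a ball if $\alpha=0$. The equation of Theorem 3 has none if $\alpha\ne0$.

(b) Let $\alpha\neq0$, fix an integer $j\ge0$, and restrict $x_0-\xi$ to frequencies $|k|\le N$. The radius in $\|\cdot\|_{j+1}$ is then at least $c_jN^{-1/6^j}$. This is Theorem 2 with $\mu_i=1$ for $i<j$ and $\mu_i=1+N^2$ for $i\ge j$.

The exponent is sharp. For $N\ge j+2$, run the proof of Theorem 3 up to $n=j$, with $\mu_i=(i+1)^2$ for $i<j$ and $\mu_i=\max\{N^2,(i+1)^2\}$ otherwise. It uses only starting points of degree at most $N$ with $\|x_0\|_{j+1}\le2(j!)^2\varepsilon$.

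(c) Theorem 3 is not an artefact of the small domain. On $\mathbb T^2$, consider $f(\Lambda u)+128(\Lambda u)^2\partial_2^2u$ on its natural domain $\Lambda u>-1$. For functions of $t_1$ alone, the iteration is still (5). At a point where $|W|=\frac14$ and $|Y|\le\frac1{16}$, the coefficient of $\partial_2^2$ in the divided difference is
$$\tfrac{128}3(W^2+WY+Y^2)-\frac1{(1+W)(1+Y)}>0,$$
while that of $\partial_1^2$ is negative. So ellipticity is lost there. If all steps are defined on a ball, then continuity along the starting points $sx_0$, $0\le s\le1$, and induction on $n$ force $|W_n(0)|<\frac14$ in the proof above. The same bounds on $\rho$ follow.

## 3. Examples

Condition (a₃) is assumed throughout.

**Example 1.** Let $d\ge2$. The operators
$$\Lambda u+|\nabla u|^2,\qquad u-\operatorname{div}\frac{\nabla u}{\sqrt{1+|\nabla u|^2}},\qquad e^u-\det(I+\nabla^2u)$$
all have $\xi=0$ and $L=\Lambda$. By Theorem 1, the first has a ball of sixth-order convergence in every $\mathcal A_j$, $j\ge2$. For the other two, (3) fails on every such ball. Theorem 2 applies to all three.

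The next two examples have the form $F(u)=f(\Lambda u)$ on the circle, for which (13) holds with the corresponding $g$ and $H$. In both, on the relevant range of $v$, the function $g'$ has finitely many zeros, one of them $0$. Also $H(v,\cdot)$ is analytic and nonconstant for $v\ne0$. This has two consequences at a smooth start whose steps $0,\dots,n$ are defined.

**(P1)** *An arbitrarily small $C^\infty$ perturbation makes $\Gamma_n\ne0$.* For $n=0$, add a constant. If $\Gamma_i\ne0$, adding a small multiple of $\sin^{2i+2}(t/2)$ to $v_0$ moves $W_i(0)$ off the discrete set where $\Gamma_{i+1}=0$.

**(P2)** *If $\Gamma_n\ne0$, then $W_n(0)$ can be given any value by a perturbation of $v_0$ that is arbitrarily small in $C^{2n+1}$.* Add $c\lambda^{-2n-2}\sin^{2n+2}(\lambda t/2)$, with the appropriate $c$ and a large integer $\lambda$. The earlier steps remain defined, and their values at $0$ are unchanged.

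**Example 2.** *For (4) on its natural domain $\Lambda u>-1$, the smooth starting points from which all steps are defined form a nowhere dense subset of $C^\infty$.*

Indeed, a neighbourhood of such a point contains all smooth functions close to it in some $C^k$. Take $2n+1\ge k$, and use (P1) and (P2) to reach $W_n(0)=-2$ within this neighbourhood. The inequality $W_n(0)<-1$ persists on an open set, and there the step is undefined.

**Example 3.** Let $f(v)=v+\frac12(1-\cos v)$. *From every smooth $x_0$ close to $0$ in $C^2$, method (2) converges in $C^2$. For a residual set of these $x_0$, its R-order is exactly two.*

Since $\frac12\le f'\le\frac32$, every step is defined. By (8), $|v_+|\le2|Z|\le4|Y|\le2v^2$ pointwise, so the convergence is at least quadratic.

As $v\to0$, we have $Y\sim v^2/4$, and $H(v,W)/Y\to(1-W/f(W))^2$ in $C^1$ near $W=\pi$. The limit and its derivative are nonzero at $\pi$. Hence there are $c,\varepsilon_0\in(0,\frac12)$ such that, for $0<|v|<\varepsilon_0$,
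$$|H(v,\pi)|\ge cv^2,\qquad H_W(v,\pi)\ne0,\qquad g'(v)\ne0.$$

Take any nonempty open set of smooth starts with $\sup|v_0|<\varepsilon_0$. Use (P1) for a large $n$, which fixes $v_n(0)\ne0$. For any $m>n$, repeated use of (P2) gives a start in this set with $W_n(0)=\dots=W_{m-1}(0)=\pi$. The coefficients $\Gamma_i$ remain nonzero by (13), and
$$|v_m(0)|\ge(c|v_n(0)|)^{2^{m-n}}.$$
So, for each rational $p>2$ and each $m_0$, the starts with $|v_m(0)|>\exp(-p^m)$ for some $m\ge m_0$ form an open dense set. On the intersection of these sets, the R-order is two.

## 4. Conclusions

Under conditions (A), the ball estimates (3) hold in $\mathcal A_j$, $j\ge2$, precisely for semilinear equations, where the Newton substep removes the second derivatives from the residual. For all equations, order six holds on a ball of radius $c_0e^{-B(M)}$. For weights with $\mu_j\ge(j+1)^2$, the condition $B(M)<\infty$ cannot be weakened.

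This last necessity is proved for the class of equations, by explicit members, and not for each non-semilinear equation. For $\alpha=0$, the existence criterion is exact, but the two bounds on the radius differ by a factor of two in the exponent. Systems and boundary conditions are not treated.

## References

1. Chicharro, F.I.; Cordero, A.; Garrido, N.; Torregrosa, J.R. A new efficient parametric family of iterative methods for solving nonlinear systems. *J. Difference Equ. Appl.* **2019**, *25*.
2. Regmi, S.; Argyros, C.I.; Argyros, I.K.; George, S. Ball convergence of a parametric efficient family of iterative methods for solving nonlinear equations. *Foundations* **2021**, *1*, 23–31.
3. Candela, V.F. On the adimensional scale invariant Steffensen (ASIS) method. arXiv:2106.07603.
4. Alarcón, V.; Amat, S.; Busquier, S.; López, D.J. A Steffensen's type method in Banach spaces with applications on boundary-value problems. *J. Comput. Appl. Math.* **2008**, *216*, 243–250.
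5. Hamilton, R.S. The inverse function theorem of Nash and Moser. *Bull. Amer. Math. Soc.* **1982**, *7*, 65–222.
6. Zehnder, E. Generalized implicit function theorems with applications to some small divisor problems, I. *Comm. Pure Appl. Math.* **1975**, *28*, 91–140.
7. Bounemoura, A.; Féjoz, J. Hamiltonian perturbation theory for ultra-differentiable functions. arXiv:1710.01156.
8. Yoccoz, J.-C. Théorème de Siegel, nombres de Bruno et polynômes quadratiques. *Astérisque* **1995**, *231*, 3–88.
9. Shubin, M.A. *Pseudodifferential Operators and Spectral Theory*, 2nd ed.; Springer: Berlin, Germany, 2001.
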